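# Two-sided Bounds for Aliasing-truncation Errors in Sampling Approximations of Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the truncated Whittaker–Kotel'nikov–Shannon expansion of a stationary signal with an arbitrary spectrum on an interval $[0,T]$. The sampling window is assumed to extend beyond $T$ by at least a fixed factor; for lower bounds, $T$ is at least one sampling step. For Gaussian signals we determine, up to constants, the accuracy attained in $L_p([0,T])$ with any reliability $1-\delta\ge1/2$, for all $1\le p\le\infty$. For strictly $\varphi$-sub-Gaussian signals and $p<\infty$ we prove a family of explicit tail bounds whose first member gives the theorem of Kozachenko and Olenko. If $\varphi(x)/x^2$ is nondecreasing and $\delta\le\min(1/4,2e^{-p})$, the resulting accuracy has the best possible order for each spectrum. We also bound the uniform error. As the sampling rate grows, the expansions of a Gaussian signal converge uniformly in probability if and only if the signal is sample continuous.

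## 1. Introduction

The Whittaker–Kotel'nikov–Shannon (WKS) formula is exact when the signal is bandlimited and all its samples are used. In practice high frequencies are aliased and the series is truncated. One therefore needs to control

$$
\Delta(t)=X(t)-X_n(t),\qquad X_n(t)=\sum_{l=-n}^n\frac{\sin(\omega t-l\pi)}{\omega t-l\pi}\,X\Big(\frac{l\pi}{\omega}\Big).
$$

For stationary signals, mean square truncation bounds go back to Belyaev [1], and the sharp mean square aliasing bound is due to Brown [3]. Boche and Mönich [2] studied mean square convergence for bandlimited signals. These results describe the error at individual time points.

Kozachenko and Olenko estimated the error of whole trajectories of strictly $\varphi$-sub-Gaussian signals. They treated bandlimited signals in the $L_p$ and uniform metrics in [7], and non-bandlimited signals in $L_p$, $p<\infty$, in [8]. The latter paper applies a tail inequality of Kozachenko and Kamenshchikova [6] to a pointwise bound $A_n(t,\Lambda)$. It gives no lower bounds and leaves the uniform metric as an open problem. We know of no later improvement.

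The present article shows that the $L_p$ error is governed by three spectral quantities: an aliasing term $a$, a truncation term $b$, and a term $s_p$ that measures the concentration of the aliased spectrum. Let $L=\ln(2/\delta)\ge p$ and $\psi(L)=L/\varphi^{-1}(L)$. Under the assumptions of [8], the normalized $L_p$ error is at most

$$
22\,C_X\,\psi(L)\Big(a\sqrt{p/L}+s_p+b\Big)
$$

with probability at least $1-\delta$, where $C_X$ is the determinative constant of the signal. In [8] the whole mean square error is multiplied by a factor of order $\psi(L)$. Here the aliasing term gains the factor $\sqrt{p/L}$, and $s_p$ is often much smaller than $a$.

Under the restrictions stated in the abstract, we prove matching lower bounds for each individual spectrum. For example, [8] requires of order $\varepsilon^{-3}L^{3/2}$ samples to approximate an Ornstein–Uhlenbeck signal with $L_2$ error $\varepsilon$. The number that is necessary and sufficient for the WKS expansion has order $\varepsilon^{-2}+\varepsilon^{-1}L^{1/2}$.

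The upper bound rests on a comparison of weak and strong moments, Lemma 3. Related comparisons either depend on the dimension [9] or assume log-concavity [10]. For $\varphi(x)=x^2/2$ one could use Talagrand's comparison theorem instead, see [11, 14], but it does not cover heavier tails. Our Gaussian arguments use covariance domination in the manner of the theory of random Fourier series [12].

Section 2 gives second-order estimates, and Section 3 recalls the required facts on $\varphi$-sub-Gaussian processes. Sections 4 and 5 treat the $L_p$ and uniform metrics. Section 6 computes sample sizes, and Section 7 lists open questions. The theorems are proved in the appendices.

## 2. Truncation error bounds for non-bandlimited processes

Let $X(t)=\int e^{it\lambda}\,d\eta(\lambda)$ be a real, centered, mean square continuous, wide-sense stationary process with spectral measure $F$. All processes are taken separable and measurable.

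Fix $z\in(0,1)$. Throughout the article we impose the sample size condition of [8]:

$$
n\ge \frac{N}{\sqrt z},\qquad\text{where } N:=\frac{\omega T}{\pi}. \tag{1}
$$

Thus $\kappa:=N/(n+1)<\sqrt z$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $z$.

For functions on $[0,T]$, sequences and random variables, respectively, put

$$
\|g\|_p=\Big(\frac1T\int_0^T|g|^p\Big)^{1/p},\qquad
|y|_p=\Big(\frac1N\sum_{0\le l<N}|y_l|^p\Big)^{1/p},\qquad
\|\zeta\|_{(q)}=(\mathbf E|\zeta|^q)^{1/q},
$$

with suprema when $p=\infty$. Write $\sigma(t)=\|\Delta(t)\|_{(2)}$. The weak standard deviation of a process $Z$ is

$$
W_p(Z)=\sup_{\|\zeta\|_{(2)}\le1}\|\mathbf E\,\zeta Z(\cdot)\|_p
=\sup_{\|g\|_{p'}\le1}\Big\|\frac1T\int_0^TgZ\Big\|_{(2)},
$$

where $\zeta$ and $g$ are real and $1/p+1/p'=1$. It depends only on the covariance of $Z$ and is monotone in that covariance.

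Let $\theta(\lambda)$ be the odd function that is congruent to $\pi\lambda/\omega$ modulo $2\pi$ and lies in $(-\pi,\pi]$ for $\lambda\ge0$. For a function $g$ on $[-\pi,\pi]$, put $\|g\|_F^2=\int|g(\theta(\lambda))|^2\,dF(\lambda)$.

Aliasing is described by the process $Y(t)=\int_{|\lambda|>\omega}e^{it\lambda}\,d\eta(\lambda)$ and the numbers

$$
a=F\{|\lambda|>\omega\}^{1/2},\qquad
s_p=\sup_{\|\zeta\|_{(2)}\le1}\big|\big(\mathbf E\,\zeta Y(l\pi/\omega)\big)_l\big|_p,\qquad
Q=\sup_J F\{|\lambda|>\omega,\ \theta(\lambda)\in J\}.
$$

Here $J$ runs over the closed arcs of length $1/N$ in $\mathbb R/2\pi\mathbb Z$. Note that $s_\infty=a$.

Truncation is described by

$$
c_j(\theta)=-\frac1\pi\sum_{|l|>n}\frac{(-1)^le^{il\theta}}{l^{\,j+1}},\qquad
b=\sum_{j\ge0}N^j\|c_j\|_F,\qquad
v(\theta)=\min\Big(1,\frac{2}{(n+1)(\pi-|\theta|)}\Big).
$$

The values at $\theta=\pm\pi$ are defined as limits from inside the interval.

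**Theorem 1.** *Assume (1) and let $1\le p\le\infty$.*

*(i) For $t\in[0,T]$,*

$$
\sigma(t)\le2a+b\,|\sin\omega t|,\qquad W_p(\Delta)\le2s_p+b,\qquad b\le\frac{\|v\|_F}{1-\kappa}.
$$

*(ii) If $N\ge1$, then*

$$
\|\sigma\|_p\asymp a+b,\qquad W_p(\Delta)\asymp s_p+b,\qquad b\asymp\|c_0\|_F+N\|c_1\|_F\gtrsim\kappa\|v\|_F .
$$

*(iii) If $N\ge1$, then $s_p\asymp\sqrt Q$ for $p\le2$, and $\sqrt Q\lesssim s_p\le a^{1-2/p}(6\pi Q)^{1/p}$ for $p\ge2$.*

*Remark 1.* For every $\Lambda\in(0,\omega)$,

$$
\|v\|_F\le\frac{2F(\mathbb R)^{1/2}}{\pi(n+1)(1-\Lambda/\omega)}+F\{|\lambda|>\Lambda\}^{1/2}.
$$

The bound $A_n(t,\Lambda)$ of [8] has an additional term of order $\omega t/n$, which forces $n/\omega\to\infty$. For bandlimited signals, upper bounds without that term are classical [15]. The main content of Theorem 1 is the two-sided estimate for an arbitrary $F$.

## 3. $\varphi$-Sub-Gaussian random processes

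We follow [4]. Let $\varphi$ be an Orlicz N-function: it is even, convex and positive away from zero, and $\varphi(x)/x$ tends to $0$ at zero and to $\infty$ at $+\infty$. We assume Condition Q, that is, $\lim_{x\to0}\varphi(x)/x^2\in(0,\infty]$. Let $f$ be the right derivative of $\varphi$, and put

$$
\varphi^*(x)=\sup_y\,(xy-\varphi(y)),\qquad \psi(q)=q/\varphi^{-1}(q).
$$

The function $\psi$ is nondecreasing and $\psi(q)/q$ is decreasing, so $\psi$ is subadditive.

**Definition 1.** The process $X$ is strictly $\varphi$-sub-Gaussian, or $SSub_\varphi(\Omega)$, with determinative constant $C_X$ if every finite linear combination $\zeta$ of its values satisfies

$$
\mathbf Ee^{y\zeta}\le\exp\varphi\big(C_X\|\zeta\|_{(2)}\,y\big),\qquad y\in\mathbb R.
$$

Gaussian processes correspond to $\varphi(x)=x^2/2$, $C_X=1$ and $\psi(q)=\sqrt{q/2}$.

By Fatou's lemma, the defining inequality extends to the closed real linear span $H$ of the values of $X$. Since $|x|^q\le(q/(ey))^qe^{y|x|}$, every $\zeta\in H$ satisfies

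$$
\mathbf E|\zeta|^q\le2\Big(\frac{q\,C_X\|\zeta\|_{(2)}}{ey}\Big)^qe^{\varphi(y)},\qquad q\ge1,\ y>0. \tag{2}
$$

The choice $y=\varphi^{-1}(q)$ gives

$$
\|\zeta\|_{(q)}\le2^{1/q}C_X\psi(q)\|\zeta\|_{(2)}. \tag{3}
$$

## 4. Approximation in $L_p([0,T])$

**Definition 2.** The accuracy attained with reliability $1-\delta$, $0<\delta<1$, is

$$
\mathcal E_p(\delta)=\inf\{\varepsilon\ge0:\ \mathbf P\{\|\Delta\|_p>\varepsilon\}\le\delta\}.
$$

We write $L=\ln(2/\delta)$.

**Theorem 2.** *Assume (1). Let $X$ be $SSub_\varphi(\Omega)$, let $1\le p<\infty$, and let $\bar\sigma\ge\|\sigma\|_p$, for example $\bar\sigma=2a+b$. For an integer $k\ge1$, put*

$$
U_k=C_X\,2^{\frac{k-1}{kp}}\;\frac{\bar\sigma+2\sqrt{k-1}\,(2s_p+b)}{\sqrt k}.
$$

*Then, for every $x>0$ with $x>f(kp/x)$,*

$$
\mathbf P\{\|\Delta\|_p>xU_k\}\le2e^{-\varphi^*(x)}. \tag{4}
$$

*Moreover, if $L\ge p$, then*

$$
\mathcal E_p(\delta)\le22\,C_X\,\psi(L)\Big(a\sqrt{p/L}+s_p+b\Big). \tag{5}
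$$

*Remark 2.* Theorem 2 of [8], including its range of validity, is the case $k=1$, $\bar\sigma=\|A_n(\cdot,\Lambda)\|_p$ of (4).

The next theorem gives the matching lower bounds. Put $m_p=\mathbf E\|Y\|_p$.

**Theorem 3.** *Assume (1) and $N\ge1$.*

*(i) If $X$ is Gaussian, then for all $1\le p\le\infty$ and $\delta\le1/2$,*

$$
\mathcal E_p(\delta)\asymp m_p+(s_p+b)\sqrt L. \tag{6}
$$

*For $p=\infty$ both sides may be infinite.*

*(ii) Suppose that $\varphi(x)/x^2$ is nondecreasing on $(0,\infty)$. Let $\delta\le1/4$ and $1\le p\le L$. For every finite symmetric measure $F$ there is a strictly stationary $SSub_\varphi(\Omega)$ process with spectral measure $F$, and with $C_X$ depending only on $\varphi$, for which*

$$
\mathcal E_p(\delta)\ge c(\varphi,z)\,\psi(L)\Big(a\sqrt{p/L}+s_p+b\Big),\qquad c(\varphi,z)>0.
$$

The process in (ii) is allowed to depend on $\delta$.

For a Gaussian signal and $p\le2$ we have $\sqrt{2/\pi}\,a\le m_p\le a$. Theorem 1(iii) then makes (6) explicit.

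**Corollary 1.** *Under the assumptions of Theorem 3(i), for $1\le p\le2$,*

$$
\mathcal E_p(\delta)\asymp a+(\sqrt Q+b)\sqrt L .
$$

## 5. Uniform approximation

For a process $Z$, let $\mathcal N_Z(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $[0,T]$ in the pseudometric $\|Z(t)-Z(t')\|_{(2)}$. Put

$$
I=\int_0^a\psi\big(1+\ln\mathcal N_Y(\varepsilon)\big)\,d\varepsilon .
$$

**Theorem 4.** *Assume (1), let $X$ be $SSub_\varphi(\Omega)$, and let $\delta\le1/2$. Then, with an absolute constant $C$,*

$$
\mathcal E_\infty(\delta)\le C\,C_X\big(I+\psi(L)(a+b)\big). \tag{7}
$$

*If $X$ is Gaussian, $\varphi(x)=x^2/2$ and $N\ge1$, then $\mathcal E_\infty(\delta)\asymp I+(a+b)\sqrt L$.*

This answers the question about the uniform metric posed in [8].

**Corollary 2.** *Fix $T$ and let $\omega\to\infty$ subject to (1). If $X$ is $SSub_\varphi(\Omega)$ and*

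$$
\int_0^1\psi(1+\ln\mathcal N_X(\varepsilon))\,d\varepsilon<\infty,
$$

*then $\|X-X_n\|_\infty\to0$ in probability. For Gaussian $X$, this convergence holds if and only if $X$ is sample continuous.*

*Proof.* Dominated convergence gives $a\to0$ and $\|v\|_F\to0$, so $b\to0$. Since $\mathcal N_Y\le\mathcal N_X$, also $I\to0$. Now apply (7).

For a sample continuous stationary Gaussian process, the entropy integral is finite by Fernique's theorem [11, Theorem 13.3]. Conversely, uniform convergence in probability gives a subsequence of the continuous functions $X_n$ that converges uniformly almost surely. ∎

## 6. Applications

Let $T=1$ and $N\ge1$. Let $X$ be Gaussian with a spectral density comparable to $(1+|\lambda|)^{-1-2\nu}$, $\nu>0$. This covers the Whittle–Matérn family. In this section the constants may also depend on $F$ and $p$, and $\delta\le1/2$.

**Example 1.** We have $a\asymp N^{-\nu}$. The sequence $Y(l\pi/\omega)$ has a spectral density comparable to $N^{-2\nu}$ on $[-\pi,\pi]$. Its covariance matrix is therefore comparable to $N^{-2\nu}$ times the identity, and

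$$
s_p\asymp N^{-\nu-1/\max(p,2)}.
$$

Splitting the integral at $|\theta|=\pi/2$ gives $\|v\|_F^2\lesssim n^{-2}+N^{-2\nu}n^{-1}$. Hence $b\lesssim n^{-1}+s_p$.

To bound $b$ from below, put $M=n+1/2$. For $|\theta|\le1$, the formula for the Dirichlet kernel and two integrations by parts give

$$
\pi|c_0(\theta)|=\Big|\int_0^\theta\frac{\cos My}{\cos(y/2)}\,dy\Big|=\frac{|\sin M\theta|}{M\cos(\theta/2)}+O(M^{-2}).
$$

As $M\ge N$, it follows that $b^2\gtrsim\int_0^1|c_0(\lambda/N)|^2d\lambda\gtrsim n^{-2}$ for large $n$. For bounded $n$ the same conclusion follows from $b\gtrsim\kappa\|v\|_F$.

For $p<\infty$ we have $m_p\asymp a$, so (6) becomes

$$
\mathcal E_p(\delta)\asymp N^{-\nu}+\sqrt L\,\big(N^{-\nu-1/\max(p,2)}+n^{-1}\big).
$$

The best order is obtained with $N\asymp n$. For $\varepsilon\le1$, the least $n$ for which an admissible $\omega$ gives $\mathcal E_p(\delta)\le\varepsilon$ therefore satisfies

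$$
n\asymp\varepsilon^{-1/\nu}+\big(\sqrt L/\varepsilon\big)^{1/\beta},\qquad \beta=\min\Big(1,\ \nu+\frac1{\max(p,2)}\Big). \tag{8}
$$

In comparison, $A_n(t,\Lambda)\gtrsim\omega t/n+\omega^{-\nu}$, so the criterion of [8] requires $n\gtrsim(\sqrt L/\varepsilon)^{1+1/\nu}$. Even with the exact $\sigma(t)$ in place of $A_n$, it would require $n\gtrsim(\sqrt L/\varepsilon)^{1/\nu}$. For $\nu<1$ this is of larger order than (8) as $\delta\to0$. The Ornstein–Uhlenbeck case in the introduction is $\nu=1/2$, $p=2$.

**Example 2.** With $\gamma=\min(\nu,1)/2$, we have $\|Y(t)-Y(t')\|_{(2)}\lesssim a|N(t-t')|^\gamma$. Hence $I\lesssim a\sqrt{\ln 2N}$. Comparison of the samples with independent Gaussian variables gives $m_\infty\gtrsim a\sqrt{\ln2N}$. By Theorems 3 and 4,

$$
\mathcal E_\infty(\delta)\asymp N^{-\nu}\sqrt{\ln(2N)+L}+\frac{\sqrt L}{n}.
$$

## 7. Conclusions

Under (1) and $N\ge1$, the order of the WKS error of a stationary Gaussian signal is determined for every spectrum, every $L_p$ metric and every reliability of at least $1/2$. For strictly $\varphi$-sub-Gaussian signals, the bound (5) has the best possible order under the conditions of Theorem 3(ii).

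The following questions are not addressed here:

- the best constants, and the regime $n/N\to1$;
- lower bounds in the uniform metric for non-quadratic $\varphi$;
- almost sure convergence in Corollary 2.

# Appendices

All quantities in the theorems are invariant under a rescaling of time. We therefore take $\omega=\pi$ and $T=N$. We write $\theta=\theta(\lambda)$, $u=\pi-|\theta|$ and $N_0=\lfloor N\rfloor$.

## A. Proof of Theorem 1

**Lemma 1.** *There is an absolute constant $c>0$ such that, on $[-\pi,\pi]$,*

$$
|c_j|\le(n+1)^{-j}v\quad(j\ge0),\qquad |c_0|+(n+1)|c_1|\ge c\,v .
$$

*Proof.* Since $c_j(-\theta)=\overline{c_j(\theta)}$, we may assume $0\le\theta<\pi$. Put $M=n+1/2$ and $A_j=\sum_{l>n}e^{ilu}l^{-j-1}$. Then $|c_j|=\frac2\pi|\operatorname{Im}A_j|$ for even $j$, and $|c_j|=\frac2\pi|\operatorname{Re}A_j|$ for odd $j$.

Sums of consecutive terms $e^{ilu}$ are bounded by $\pi/u$. Abel summation gives

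$$
|A_j|\le\frac{\pi}{u\,(n+1)^{j+1}}. \tag{9}
$$

This proves the upper bound when $(n+1)u\ge2$. Suppose that $(n+1)u<2$. For $j\ge1$, use $|A_j|\le\sum_{l>n}l^{-j-1}\le\frac32(n+1)^{-j}$. For $j=0$, use

$$
\operatorname{Im}A_0=\frac{\pi-u}2-\sum_{l=1}^n\frac{\sin lu}{l}\in\Big[\frac\pi2-Mu,\ \frac\pi2\Big].
$$

The last formula also proves the lower bound when $Mu\le1$.

Now let $Mu>1$. For $j=0,1$, the identity $l^{-j-1}=\int_0^\infty y^je^{-ly}dy$ yields

$$
B_j:=e^{-iMu}A_j=\int_0^\infty y^je^{-My}\,\frac{\sinh\frac y2\cos\frac u2+i\cosh\frac y2\sin\frac u2}{\cosh y-\cos u}\,dy .
$$

The integrand has nonnegative real and imaginary parts. For $y<1/M<u$, the denominator is at most an absolute multiple of $u^2$. Hence $\operatorname{Im}B_j\ge c'u^{-1}M^{-j-1}$ with an absolute $c'>0$. By (9),

$$
\begin{aligned}
\frac{c'^2}{u^2M^3}&\le\operatorname{Re}(B_0\overline{B_1})=\operatorname{Re}(A_0\overline{A_1})
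\le|A_0||\operatorname{Re}A_1|+|A_1||\operatorname{Im}A_0|\\
&\le\frac{\pi}{uM^2}\big(M|\operatorname{Re}A_1|+|\operatorname{Im}A_0|\big).
\end{aligned}
$$

This gives the lower bound. ∎

Put $w=|c_0|+N|c_1|$. Lemma 1 shows that

$$
c\kappa v\le w\le2v,\qquad N^j|c_j|\le\kappa^jv\le c^{-1}\kappa^{j-1}w\quad(j\ge1). \tag{10}
$$

Thus $b\le\|v\|_F/(1-\kappa)$ and $b\asymp\|w\|_F\gtrsim\kappa\|v\|_F$. This proves the assertions about $b$.

**Upper bounds.** Expand $\theta\mapsto e^{it\theta}$ in a Fourier series on $(-\pi,\pi)$, and expand $(t-l)^{-1}$ in powers of $t$ for $|l|>n$. For $|t|<n+1$ this gives

$$
S_\theta(t):=\sum_{|l|\le n}e^{il\theta}\frac{\sin\pi(t-l)}{\pi(t-l)}=e^{it\theta}-\sin(\pi t)\,G_\theta(t),\qquad G_\theta(t)=\sum_{j\ge0}c_j(\theta)t^j .
$$

The identity extends to $\theta=\pm\pi$ by continuity. Hence $\Delta(t)=\int h_\lambda(t)\,d\eta(\lambda)$, where

$$
h_\lambda(t)=e^{it\lambda}-S_\theta(t)=e^{it\lambda}-e^{it\theta}+\sin(\pi t)\,G_\theta(t).
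$$

Define

$$
\widetilde Y(t)=\int_{|\lambda|>\pi}e^{it\theta}d\eta,\qquad D=Y-\widetilde Y,\qquad Z_j=N^j\int c_j(\theta)\,d\eta .
$$

These variables are real and belong to $H$. On $[0,N]$,

$$
\Delta=D+R,\qquad R(t)=\sin(\pi t)\sum_{j\ge0}(t/N)^jZ_j,\qquad\sum_{j\ge0}\|Z_j\|_{(2)}=b. \tag{11}
$$

The processes $X-Y$ and $\widetilde Y$ are bandlimited, and we use their analytic versions. Then (11) holds almost surely for all $t\in[0,N]$.

The bound for $\sigma(t)$ and the inequality $W_p(R)\le b$ follow from (11). For each $y$, the sequences $(Y(l+y))_l$ and $(\widetilde Y(l+y))_l$ have the same covariance as $(Y(l))_l$. Integration over $y\in[0,1]$, or taking a supremum if $p=\infty$, gives $W_p(Y)\le s_p$ and $W_p(\widetilde Y)\le s_p$. Part (i) follows.

From now on $N\ge1$.

**Proof of (iii).** We use Gallagher's large sieve argument [5]. Let $P(\theta)=\sum_{0\le l<N}y_le^{il\theta}$, and let $J_\theta$ be the arc of length $1/N$ centered at $\theta$. Then

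$$
|P(\theta)|^2\le\int_{J_\theta}(N|P|^2+2|PP'|).
$$

By the Fubini and Parseval theorems, $\int_{|\lambda|>\pi}|P(\theta)|^2dF\le6\pi NQ\sum y_l^2$. By duality, $s_2^2\le6\pi Q$. For $p\ge2$, Hölder's inequality gives $s_p\le a^{1-2/p}s_2^{2/p}$.

For $\theta\in J_\alpha$ we have $|N^{-1}\sum_{0\le l<N}e^{il(\theta-\alpha)}|\ge\cos\frac12$. The real and imaginary parts of $N^{-1}\sum_{0\le l<N}e^{-il\alpha}Y(l)$ each have standard deviation at most $s_1$. Hence $2s_1^2\ge Q\cos^2\frac12$. Finally, $s_p\le2s_q$ for $p\le q$, because $\lceil N\rceil\le2N$. Part (iii) follows.

**Lower bounds.** Consider the averages

$$
D_l=\int_l^{l+1}D(t)\,dt=\int_{|\lambda|>\pi}e^{il\theta}\,\frac{e^{i\theta}-1}{i\theta}\cdot\frac{\theta-\lambda}{\lambda}\,d\eta .
$$

The first fraction has modulus at least $2/\pi$. The second has modulus at least $2/3$, because $|\lambda-\theta|\ge2\pi$ and $|\theta|\le\pi$. In the order of quadratic forms, therefore,

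$$
\operatorname{Cov}(D_l)_l\ \succeq\ \Big(\frac4{3\pi}\Big)^2\operatorname{Cov}(Y(l))_l . \tag{12}
$$

By Jensen's inequality, $\|g\|_p\ge|(\int_l^{l+1}g)_{0\le l<N_0}|_p$. Here and below, a shorter sequence is padded with zero. The integers in $[0,N)$ are covered by two translates of $\{0,\dots,N_0-1\}$. Stationarity and (12) thus give

$$
W_p(D)\ge\frac{2}{3\pi}s_p,\qquad\frac1N\int_0^N\|D(t)\|_{(2)}\,dt\ge\frac2{3\pi}a. \tag{13}
$$

It remains to exclude cancellation between $D$ and $R$.

**Lemma 2.** *If $N\ge1$, then $W_1(\Delta)\gtrsim b$.*

*Proof.* Write $\langle g,h\rangle=N^{-1}\int_0^Ngh$. Then

$$
W_1(\Delta)^2=\sup_{-1\le g\le1}\int|\langle g,h_\lambda\rangle|^2\,dF(\lambda).
$$

Restricting $F$ to a symmetric set does not increase this quantity, while $b$ is subadditive in $F$. It suffices to treat measures carried by each of the three sets below.

In Cases 1 and 3 we find a bounded number of uniformly bounded complex functions $g_r$ such that

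$$
\max_r|\langle g_r,h_\lambda\rangle|\gtrsim w(\theta) \tag{14}
$$

on the set in question, with all bounds depending only on $z$. Squaring, integrating, and separating the real and imaginary parts of the $g_r$ then gives $W_1(\Delta)\gtrsim\|w\|_F\asymp b$.

*Case 1: $|\lambda|\le\pi$.* Here $h_\lambda(t)=w(\theta)\sin(\pi t)\chi(t/N)$, where by (10) the function $\chi$ belongs to

$$
\mathcal C=\Big\{\sum_{j\ge0}\alpha_jy^j:\ |\alpha_0|+|\alpha_1|=1,\ \ |\alpha_j|\le c^{-1}z^{(j-1)/2}\text{ for }j\ge2\Big\}.
$$

This is a compact subset of $C[0,1]$. It depends only on $z$ and does not contain zero. Hence there are $C_1,\gamma_1>0$ with $|\chi|\le C_1$ and $\int_0^1|\chi|^2\ge\gamma_1$ on $\mathcal C$.

The set $\{y\in[0,1]:|\sin\pi Ny|\le\varepsilon\}$ has measure at most $2\varepsilon$. Taking $\varepsilon=\gamma_1/(4C_1^2)$, we obtain

$$
\int_0^1\sin^2(\pi Ny)|\chi(y)|^2dy\ge\gamma_2:=\varepsilon^2\gamma_1/2 .
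$$

Choose a finite $\gamma_2/(2C_1)$-net $\{\chi_r\}$ in $\mathcal C$ and put $g_r(t)=\sin(\pi t)\overline{\chi_r(t/N)}$. For the element of the net nearest to $\chi$, we get $|\langle g_r,h_\lambda\rangle|\ge\gamma_2w(\theta)/2$. This is (14).

*Case 2: $|\lambda|>\pi$ and $(n+1)u>K$,* where the positive integer $K$ is to be chosen. Each set $\{r<(n+1)u\le r+1\}$ has $F$-measure at most $2Q$. Therefore

$$
(1-\sqrt z)^2b^2\le\|v\|_F^2\le\sum_{r\ge K}\frac{8Q}{r^2}\le\frac{16Q}K .
$$

By (13) and the lower bound for $s_1$, the quantity $W_1(D)$ is at least an absolute multiple of $\sqrt Q$. We can thus fix $K=K(z)$ so that $W_1(D)\ge2b$. Then $W_1(\Delta)\ge W_1(D)-W_1(R)\ge b$.

*Case 3: $|\lambda|>\pi$ and $(n+1)u\le K$.* Since $|c_j|\le2^{-j}$, the first two derivatives of $S_\theta$ on $[0,1]$ are bounded by an absolute constant $C_0\ge1$. Also $S_\theta(0)=1$. Put $y_1=1/C_0$ and $y_2=1/(64C_0^2+C_0)$.

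If $|\lambda|\ge8C_0$, then

$$
\Big|\int_0^{y_1}h_\lambda\Big|\ge\frac{y_1}2-\frac2{|\lambda|}\ge\frac{y_1}4 .
$$

If $|\lambda|<8C_0$, then $|h_\lambda''|\le1/y_2$ on $[0,1]$. Moreover, $h_\lambda(0)=0$ and

$$
|h_\lambda'(0)|=|i(\lambda-\theta)+\pi c_0(\theta)|\ge\pi .
$$

Taylor's formula gives $|\int_0^{y_2}h_\lambda|\ge y_2^2$. In both situations,

$$
\max_{r=1,2}\Big|\int_0^{y_r}h_\lambda\Big|\ge\gamma_0:=\min(y_1/4,\ y_2^2).
$$

For an integer $0\le l<N_0$ we have $|(-1)^le^{il\theta}-1|\le lu$. Also $|G_\theta'|\le(n+1)^{-1}(1-\kappa)^{-2}$ on $[0,N]$. Consequently, for $y\in[0,1]$,

$$
|(-1)^lh_\lambda(l+y)-h_\lambda(y)|\le\frac l{n+1}\big(2K+(1-\sqrt z)^{-2}\big).
$$

Choose $\varepsilon=\varepsilon(z)\in(0,1]$ so that the right side is at most $\gamma_0/2$ for $l<\varepsilon N_0$. The functions

$$
g_r=\sum_{0\le l<\varepsilon N_0}(-1)^l\mathbf 1_{[l,l+y_r)},\qquad r=1,2,
$$

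contain at least $\varepsilon N/2$ terms each. Hence $\max_r|\langle g_r,h_\lambda\rangle|\ge\varepsilon\gamma_0/4$. Since $w\le2$, this proves (14). ∎

Both $W_p(\Delta)$ and $\|\sigma\|_p$ are at least $W_1(\Delta)\gtrsim b$. By (11) and (13), $s_p\lesssim W_p(\Delta)+b$ and $a\lesssim\|\sigma\|_p+b$. This completes the proof of (ii). ∎

## B. Proof of Theorem 2

The norm estimate for the recursion below is modelled on the perceptron convergence proof [13].

**Lemma 3.** *Let $p\ge1$, let $k\ge1$ be an integer, and let $q\ge kp$. Let $Z$ be a real measurable process on $[0,T]$ with finite second moments and*

$$
\Sigma:=\big\|\,\|Z(\cdot)\|_{(2)}\big\|_p<\infty.
$$

*Suppose that $\|\zeta\|_{(q)}\le\Psi\|\zeta\|_{(2)}$ for all finite linear combinations $\zeta$ of its values. Then*

$$
\big\|\,\|Z\|_p\big\|_{(q)}\le2^{\frac{k-1}{kp}}\,\Psi\,\frac{\Sigma+2\sqrt{k-1}\,W_p(Z)}{\sqrt k}.
$$

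*Proof.* All integrals are taken with respect to $dt/T$. We omit the points where $\|Z(t)\|_{(2)}=0$, since by Fubini's theorem they almost surely contribute nothing.

Fix $t_1,\dots,t_k$ and signs $\epsilon_1=1$, $\epsilon_2,\dots,\epsilon_k\in\{-1,1\}$. Starting from $\zeta_0=0$, define

$$
d_j=\|Z(t_j)\|_{(2)}+2|\mathbf E\,\zeta_{j-1}Z(t_j)|,\qquad\zeta_j=\zeta_{j-1}+\frac{\epsilon_jZ(t_j)}{d_j}.
$$

The number $d_j$ is nonrandom and depends only on the signs and on $t_1,\dots,t_j$. We have

$$
\mathbf E\zeta_j^2-\mathbf E\zeta_{j-1}^2\le\frac{2|\mathbf E\,\zeta_{j-1}Z(t_j)|}{d_j}+\frac{\|Z(t_j)\|_{(2)}^2}{d_j^2}\le1,
$$

so $\|\zeta_j\|_{(2)}\le\sqrt j$. As $\zeta_{j-1}$ does not depend on $t_j$, the definition of $W_p$ gives

$$
\int d_j^{\,p}\,\frac{dt_j}T\le\big(\Sigma+2\sqrt{k-1}\,W_p(Z)\big)^p \tag{15}
$$

for all fixed $t_1,\dots,t_{j-1}$ and all signs.

For each outcome, one of the $2^{k-1}$ sign vectors makes the numbers $\epsilon_jZ(t_j)$ all nonnegative or all nonpositive. For that vector, $|\zeta_k|=\sum_j|Z(t_j)|/d_j$. The inequality between the arithmetic and geometric means gives

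$$
\prod_{j=1}^k|Z(t_j)|^p\le\sum_\epsilon\Big|\frac{\zeta_k}k\Big|^{kp}\prod_{j=1}^kd_j^{\,p}.
$$

Integrate over $t_1,\dots,t_k$. The left side becomes $\|Z\|_p^{kp}$. Now take the norm in $L_{q/(kp)}(\Omega)$. Since $\|\zeta_k/k\|_{(q)}\le\Psi/\sqrt k$, Minkowski's inequality yields

$$
\big\|\,\|Z\|_p\big\|_{(q)}^{kp}\le\Big(\frac\Psi{\sqrt k}\Big)^{kp}\sum_\epsilon\int\prod_{j=1}^kd_j^{\,p}\,\frac{dt_1\cdots dt_k}{T^k}.
$$

To finish, integrate in the order $t_k,\dots,t_1$ and use (15). ∎

Apply Lemma 3 to $\Delta$. By (2) and Theorem 1(i),

$$
\mathbf E\|\Delta\|_p^q\le2\Big(\frac{qU_k}{ey}\Big)^qe^{\varphi(y)},\qquad q\ge kp,\ y>0. \tag{16}
$$

Let $y$ maximize $xy-\varphi(y)$. Then $f(y)\ge x>f(kp/x)$, so $xy>kp$. Markov's inequality with $q=xy$ bounds the probability in (4) by $2e^{-xy+\varphi(y)}=2e^{-\varphi^*(x)}$.

To prove (5), take $q=L$, $y=\varphi^{-1}(L)$ and $k=\lfloor L/p\rfloor\ge L/(2p)$ in (16). Markov's inequality gives

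$$
\mathbf P\{\|\Delta\|_p>e\psi(L)U_k\}\le2e^{-L}=\delta.
$$

With $\bar\sigma=2a+b$,

$$
U_k\le2C_X\big(2a\sqrt{2p/L}+4s_p+3b\big)\le8C_X\big(a\sqrt{p/L}+s_p+b\big).
$$

Since $8e<22$, (5) follows. ∎

## C. Proof of Theorem 3

**Part (i).** We use the following standard facts about a centered Gaussian process $Z$, see [11, Chapter 3].

- Either $\|Z\|_p=\infty$ almost surely, or $\mathbf E\|Z\|_p<\infty$.
- In the second case, the mean and the median of $\|Z\|_p$ are comparable with absolute constants, and

$$
\mathbf P\{\|Z\|_p>\mathbf E\|Z\|_p+xW_p(Z)\}\le e^{-x^2/2},\qquad x>0. \tag{17}
$$

- The expected norm of a centered Gaussian vector is monotone in its covariance.

The norm dominates every linear functional of norm one. For $\delta\le1/2$, the $(1-\delta)$-quantile of the modulus of a standard normal variable is comparable to $\sqrt L$. Together with the first two facts, this gives

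$$
\mathcal E_p(\delta)\asymp\mathbf E\|\Delta\|_p+W_p(\Delta)\sqrt L .
$$

By Theorem 1(ii), it remains to prove that $\mathbf E\|\Delta\|_p\asymp m_p+b$.

Put $\mu_p=\mathbf E|(Y(l))_l|_p$. Restricting the index to $l<N_0$ reduces this expectation by at most a factor of two. We have

$$
\|Y\|_p\ge\int_0^1|(Y(l+y))_{l<N_0}|_p\,dy,\qquad \|D\|_p\ge|(D_l)_{l<N_0}|_p.
$$

Stationarity and (12) therefore give

$$
\mu_p\le2m_p,\qquad\mu_p\le\frac{3\pi}2\,\mathbf E\|D\|_p . \tag{18}
$$

Taylor expansion on each interval $[l,l+1]$ yields

$$
\|\widetilde Y\|_p\le\sum_{j\ge0}\frac1{j!}\big|\big(\widetilde Y^{(j)}(l)\big)_l\big|_p . \tag{19}
$$

Because $|\theta|\le\pi$, the covariance of $(\widetilde Y^{(j)}(l))_l$ is at most $\pi^{2j}$ times that of $(Y(l))_l$. Hence $\mathbf E\|\widetilde Y\|_p\le e^\pi\mu_p$. Since $D=Y-\widetilde Y$, it follows from (18) that $\mathbf E\|D\|_p\asymp m_p$.

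Finally, by (11) and Lemma 2,

$$
\mathbf E\|R\|_p\le b\lesssim W_1(\Delta)\lesssim\mathbf E\|\Delta\|_p .
$$

The triangle inequality gives $\mathbf E\|\Delta\|_p\asymp m_p+b$.

**Part (ii).** Let $X^0$ be Gaussian with spectral measure $F$, and let $\mathcal E_p^0$ denote its accuracy. For this process, (17) gives

$$
a\sqrt p\lesssim(\mathbf E\|Y\|_p^p)^{1/p}\lesssim m_p+s_p\sqrt p .
$$

Since $\sqrt\delta\le1/2$ and $\ln(2/\sqrt\delta)\ge L/2\ge p/2$, part (i) implies

$$
\mathcal E_p^0(\sqrt\delta)\gtrsim a\sqrt p+(s_p+b)\sqrt L . \tag{20}
$$

We now multiply $X^0$ by a random amplitude. The function $\rho(y)=\sqrt{2\varphi(y)}/y$ is nondecreasing, and $\rho_0:=\rho(0+)>0$ by Condition Q. Put $\ell=\frac12\ln(1/\delta)\ge\ln2$ and $y_0=\varphi^{-1}(\ell)$. Let $V$ be independent of $X^0$, equal to $\rho(y_0)$ with probability $e^{-\ell}=\sqrt\delta$, and equal to $\rho_0$ otherwise.

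For $y\ge y_0$ we have $y^2V^2/2\le\varphi(y)$. For $0\le y\le y_0$, convexity gives $e^{y^2\rho(y_0)^2/2}\le1+(y/y_0)^2e^\ell$, and so

$$
\mathbf Ee^{y^2V^2/2}\le e^{y^2\rho_0^2/2}+(y/y_0)^2\le\exp\big(y^2(\rho_0^2/2+y_0^{-2})\big).
$$

Put $C_\varphi^2=1+2(\rho_0\varphi^{-1}(\ln2))^{-2}$. Since $\varphi(y)\ge\rho_0^2y^2/2$, in both ranges

$$
\mathbf Ee^{y^2V^2/2}\le e^{\varphi(C_\varphi y)}. \tag{21}
$$

Letting $y\to0$ shows that $\rho_0\le\|V\|_{(2)}\le C_\varphi\rho_0$.

The process $X=VX^0/\|V\|_{(2)}$ is strictly stationary and has spectral measure $F$. By conditioning on $V$ and using (21), we see that it is $SSub_\varphi(\Omega)$ with $C_X=C_\varphi/\rho_0$. Independence gives

$$
\mathcal E_p(\delta)\ge\frac{\rho(y_0)}{\|V\|_{(2)}}\,\mathcal E_p^0(\sqrt\delta).
$$

Since $\ell\le L\le3\ell$, we have $\rho(y_0)=\sqrt2\,\psi(\ell)/\sqrt\ell\ge\psi(L)/(3\sqrt L)$. The assertion now follows from (20). ∎

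## D. Proof of Theorem 4

To prove (7) we may assume $I<\infty$. Let $\zeta_1,\dots,\zeta_r\in H$ and $q\ge1$. Applying (3) with the exponent $q+\ln r$ gives

$$
\Big\|\max_{j\le r}|\zeta_j|\Big\|_{(q)}\le2e\,C_X\,\psi(q+\ln r)\max_{j\le r}\|\zeta_j\|_{(2)} . \tag{22}
$$

Let $Z$ be a separable process with values in $H$, indexed by a subset of $[0,N]$, such that

$$
\|Z(t)\|_{(2)}\le a,\qquad \|Z(t)-Z(t')\|_{(2)}\le\|Y(t)-Y(t')\|_{(2)}.
$$

We apply Dudley's chaining argument. For each $j\ge0$, the index set has a $2^{1-j}a$-net with at most $\mathcal N_Y(2^{-j}a)$ points. For $j=0$ one point suffices. Link each point of a net to a nearest point of the preceding net, and apply (22) to the links at each level. By the subadditivity of $\psi$,

$$
\big\|\sup|Z|\big\|_{(q)}\le C\,C_X\sum_{j\ge0}2^{-j}a\,\psi\big(q+\ln\mathcal N_Y(2^{-j}a)\big)\le C'C_X\big(I+a\psi(q)\big),
$$

where $C$ and $C'$ are absolute constants.

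This estimate applies to $Y$. By the covariance comparison following (19), it also applies to each sequence $(\pi^{-j}\widetilde Y^{(j)}(l))_{0\le l<N}$. Inequality (19) holds pathwise and does not use Gaussianity. By (3) and (11),

$$
\big\|\,\|R\|_\infty\big\|_{(q)}\le2C_X\psi(q)b.
$$

Combining these bounds, we obtain

$$
\big\|\,\|\Delta\|_\infty\big\|_{(q)}\le(1+e^\pi)\,C'C_X\big(I+a\psi(q)\big)+2C_X\psi(q)\,b .
$$

Markov's inequality with $q=L>1$ proves (7).

For a stationary Gaussian process on an interval, the Dudley–Fernique theorem [11, Theorem 13.3] states that

$$
\mathbf E\|Y\|_\infty\asymp\int_0^a\sqrt{1+\ln\mathcal N_Y(\varepsilon)}\,d\varepsilon
$$

with absolute constants. Thus $m_\infty\asymp I$. Since $s_\infty=a$, the second assertion follows from (6). ∎
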